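# Constrained ω-Regular Specifications Beyond Finite MDPs via a Clock and One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite Markov decision processes (MDPs), optimal policies for ω-regular objectives under ω-regular constraints are understood through end components. This tool is unavailable on infinite and continuous state spaces. Starting from the finite theory of Wagner, Witzman and Ong, we determine the memory that constrained policies need on arbitrary standard Borel spaces. Suppose an objective and $k$ constraints depend on which sets are visited infinitely often. We show that every policy is matched or improved by a mixture of $k+1$ deterministic policies, each using a clock and one bit. The result is exact, and assumes no continuity, compactness or feasibility margin. The mixture can be implemented with $k+2$ memory states besides the clock, and we prove that $k+2$ states are necessary. For Büchi specifications, two states suffice however many constraints there are. Even without constraints, this extends the one-bit theorems of Kiefer, Mayr, Shirmohammadi and Totzke from countable to Borel MDPs, and from parity conditions to all measurable combinations of recurrence conditions.

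## 1 Introduction

Constrained reinforcement learning rests on knowing which policies are worth searching over. For discounted rewards and costs the answer is classical. Every policy has the same state-action marginals as a Markov policy, on any Borel state space (Derman & Strauch, 1966; Strauch, 1966). The theory of constrained MDPs is built on this fact (Altman, 1999).

Temporal specifications are not determined by marginals, so they need their own answer. Wagner et al. give one for finite MDPs. With a recurrence objective and one recurrence constraint, it is enough to mix two deterministic policies that each keep one bit. General ω-regular specifications add the states of their automata. The proof uses the fact that almost every run settles in an end component.

Temporal specifications are, however, routinely applied to continuous control (Hasanbeig et al., 2023; Voloshin et al., 2023; Shah et al., 2024). There a run may never repeat a state, and its outcome may remain uncertain at every finite time. It is therefore unclear whether the small memory of optimal policies is a feature of the specifications or an accident of finiteness.

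We show that it is a feature of the specifications. Once policies may read the time step, mixtures of one-bit policies suffice on every Borel MDP, and the number of memory states required can be determined exactly.

| Objective and $k$ constraints | Previously known | Borel MDPs |
|---|---|---|
| Discounted reward and cost | $1$ | $1$ |
| Recurrence (Büchi) | $2$, for $k=0$ and countable MDPs | $2$ |
| Parity | $2$, for $k=0$ and countable MDPs | $k+2$ |
| Muller, and all of (C-Limit) | Muller via parity, growing with the number of colours | $k+2$ |
| (C-ω-Regular) | finite MDPs; countable MDPs for $k=0$ | at most $(k+2)\prod_i \lvert Q_i\rvert$ |

Table 1: Memory states needed in addition to a clock. The first four entries of the last column are exact worst-case values. $Q_i$ is the state space of a deterministic automaton for the $i$-th specification.

**Contributions.** We prove the following for standard Borel MDPs.

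- The achievable payoff vectors are exactly the convex hull of those of deterministic one-bit policies (Theorem 5). Payoffs may combine discounted rewards with any bounded measurable function of countably many recurrence conditions.
- With $k$ constraints, a clock and $k+2$ memory states are sufficient (Theorem 6) and necessary (Theorem 9). The bound does not depend on the number of sets that the specifications mention.
- For recurrence specifications alone, two memory states suffice, even with countably many constraints (Theorem 4).

**Related Work.** Multi-objective ω-regular planning in finite MDPs goes back to Etessami et al. (2008) and Forejt et al. (2011). Wagner et al. obtain mixtures of two policies using the splitting theorem of Feinberg & Rothblum (2012). Xuan & Wang (2026) treat constrained co-safe specifications. For Borel MDPs, Tkachev et al. (2017) study the values of unconstrained temporal specifications.

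Hill (1979) asked whether Markov policies are nearly optimal for recurrence objectives on countable state spaces. The work closest to ours is that of Kiefer et al. (2019; 2020). They answer this question negatively, and show that a clock and one bit suffice for a single Büchi or parity objective in a countable MDP. This holds for $\epsilon$-optimal policies, and for optimal ones where they exist. Mayr & Munday (2022) treat lim sup and lim inf payoffs in countable MDPs. Main & Randour (2025) show that finite mixtures of deterministic policies suffice for multiple payoffs in countable MDPs, but the components may use the whole history. To our knowledge, Theorem 6 is new already for $k=0$, both for parity objectives on uncountable spaces and for Muller objectives on countable ones.

Several ingredients of our proofs are borrowed. The bit that records a visit within a time window comes from Kiefer et al. (2019). Freezing a policy where it is likely to succeed is due to Ornstein (1969). Lemma 8 is a version of the "thrifty and equalising" criterion of Dubins & Savage (1965), and the passage to faces of the payoff set resembles the argument of Main & Randour (2025). The main new step is a resampling of histories that makes the eventual outcome of a run readable from its current state.

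## 2 Problem Statement

Throughout, $\mathcal M=(S,A,\mathrm{Act},\mu,P)$ is an MDP with standard Borel state and action spaces, enabled actions $\mathrm{Act}(s)$, initial distribution $\mu$ and Borel transition kernel $P$. Policies may be randomised and history-dependent. We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for probability and expectation over runs $\rho=s_0a_0s_1a_1\cdots$ under $\pi$. Section 8 records the measurability conventions.

**Limit Specifications.** A *target* is a sequence $B=(B_t)_{t\ge0}$ of Borel subsets of $S\times A$. Its *recurrence event* is
$$\mathrm{Rec}(B):=\{\rho\mid (s_t,a_t)\in B_t\text{ for infinitely many }t\}.$$
Let $\mathcal L$ be the σ-algebra generated by all recurrence events.

This σ-algebra contains all Büchi, co-Büchi, parity, Rabin, Streett and Muller conditions, as well as Borel Muller conditions over countably many colours. For Borel functions $\phi_t$, the lim sup and lim inf of $\phi_t(s_t,a_t)$ are $\mathcal L$-measurable.

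For $S=\mathbb R^n$, it also contains every measurable property of the set of accumulation points of the trajectory. Indeed, this set meets an open set $O$ exactly when some closed rational ball inside $O$ is visited infinitely often.

A *payoff* is a function
$$f(\rho)=\sum_{t\ge0}r_t(s_t,a_t)+g(\rho),\tag{1}$$
where the $r_t$ are Borel with $\sum_t\|r_t\|_\infty<\infty$, and $g$ is bounded and $\mathcal L$-measurable. Payoffs form a vector space containing all bounded discounted rewards. Given payoffs $f_0,\dots,f_k$ and thresholds $p_1,\dots,p_k$, the problem is
$$\max_\pi\ \mathbb E_\pi f_0\quad\text{s.t.}\quad\mathbb E_\pi f_i\ge p_i\quad(1\le i\le k).\tag{C-Limit}$$

A policy $\sigma$ *dominates* $\pi$ if $\mathbb E_\sigma f_i\ge\mathbb E_\pi f_i$ for all $i$. A class of policies is *sufficient* if every policy is dominated by one of its members. Restricting to a sufficient class preserves feasibility, the supremum, and the existence of an optimal policy.

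### 2.1 Expressivity

A *clocked policy with memory $M$* consists of an initial distribution on the finite set $M$ and kernels $\pi_t:S\times M\to\mathcal D(A\times M)$, which choose the action and the next memory state. It is *Markov* if $|M|=1$. The clock cannot be dispensed with, for a well-known reason.

**Example 1.** There are two states, good and bad. From either one, action $n\ge1$ leads to the bad state with probability $2^{-n}$ and to the good state otherwise. Playing action $t+1$ at time $t$ makes the number of bad visits finite almost surely. With finite memory and no clock, the probability of a bad visit is bounded below at every step, so there are almost surely infinitely many.

**Policy Mixtures.** A *mixture* draws one of finitely many policies at time $0$ and follows it forever.

**Example 2.** There is one state, with actions $0,\dots,k$. Let $f_i$ indicate that eventually only action $i$ is played, and let $p_i=1/(k+1)$. A deterministic policy satisfies at most one of these specifications. An optimal mixture of deterministic policies therefore needs $k+1$ components.

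A clock and mixing are still not enough.

**Theorem 3** (Kiefer et al., 2019)**.** *There is a countable MDP with an initial state and a set $F$ of states such that some policy visits $F$ infinitely often with positive probability, while every randomised Markov policy does so with probability $0$.*

**Augmented MDP.** A *schedule* is a finite or infinite sequence of disjoint finite time intervals, called *windows*, each with a target. It defines a bit $b_t$ along every run. We have $b_t=1$ exactly when $t$ lies in a window, with target $B$ say, and $(s_u,a_u)\in B_u$ at some earlier time $u$ of the same window.

The next bit is a function of $(t,b_t,s_t,a_t)$. Hence $x_t:=(s_t,b_t)$ is the state of a time-inhomogeneous *augmented MDP*. A *one-bit policy* consists of a schedule and kernels $\sigma_t(\cdot\mid x_t)$ for choosing actions. It is a clocked policy with two memory states, and it is *deterministic* if these kernels are Dirac.

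## 3 Recurrence Objectives and Constraints

We begin with specifications that only ask for targets to recur. They admit a short argument, and need no mixture.

**Theorem 4.** *Let $\pi$ be a policy and $B^1,B^2,\dots$ be targets. There is a one-bit policy $\sigma$ that gives each $(s_t,a_t)$ the same law as $\pi$ does, and satisfies $\mathbb P_\sigma[\mathrm{Rec}(B^j)]\ge\mathbb P_\pi[\mathrm{Rec}(B^j)]$ for every $j$.*

*Proof.* Let $j(n)$ take every positive integer value infinitely often. Choose successive windows $I_n$ with target $B^{j(n)}$, and let $H_n$ be the event that this target is visited during $I_n$. Make $I_n$ so long that $\mathbb P_\pi[H_n]\ge\mathbb P_\pi[\mathrm{Rec}(B^{j(n)})]-1/n$.

Let $\sigma_t$ be the conditional law of $a_t$ given $x_t$ under $\pi$. Then each $(x_t,a_t)$ has the same law under $\sigma$ and $\pi$ (Lemma 12). The event $H_n$ is determined by $(x_t,a_t)$ at the last time of $I_n$, so $\mathbb P_\sigma[H_n]=\mathbb P_\pi[H_n]$. By the reverse Fatou lemma,
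$$\mathbb P_\sigma[\mathrm{Rec}(B^j)]\ \ge\ \limsup_{n:\,j(n)=j}\mathbb P_\sigma[H_n]\ \ge\ \mathbb P_\pi[\mathrm{Rec}(B^j)].\qquad\square$$

By Theorem 3, two memory states are also necessary.

## 4 Optimal Policies for Limit Specifications

The preceding argument fails when a specification forbids a target from recurring. Applied to the optimal mixture in Example 2 without a bit, it produces independent uniform actions, which satisfy none of the specifications. The policy forgets which outcome it was pursuing. Our main result shows that one initial choice among finitely many alternatives repairs this.

**Theorem 5.** *Let $f_1,\dots,f_d$ be payoffs and let $J(\pi):=(\mathbb E_\pi f_1,\dots,\mathbb E_\pi f_d)$. For every policy $\pi$ there are $m\le d+1$ deterministic one-bit policies $\sigma^1,\dots,\sigma^m$, whose windows are pairwise disjoint, such that*
$$J(\pi)\in\mathrm{conv}\{J(\sigma^1),\dots,J(\sigma^m)\}.$$

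Since the windows are disjoint, at most one component can have its bit set at any given time. The components can therefore share one memory state for this purpose.

**Theorem 6.** *Mixtures of $k+1$ deterministic one-bit policies are sufficient for Problem (C-Limit). So are clocked policies with $k+2$ memory states whose only random choice is the initial memory state.*

For $k=0$, this gives a deterministic one-bit policy that is $\epsilon$-optimal, and one that is optimal whenever an optimal policy exists. For $k=1$, it gives the two-policy, one-bit structure of Wagner et al. on every Borel MDP, at the price of a clock.

The proofs are in Section 9. They rest on two statements, for which we need the following notions.

- A *tail event* is a Borel set of runs that is invariant under changing finitely many coordinates. Every event in $\mathcal L$ is a tail event.
- We write $\sigma\ll\pi$ if, for every $t$, the law of $(s_t,a_t)$ under $\sigma$ is absolutely continuous with respect to its law under $\pi$.
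- We write $\sigma\preceq\pi$ if $\sigma\ll\pi$ and every $\mathbb P_\pi$-null tail event is $\mathbb P_\sigma$-null.

Both relations are transitive.

**Proposition 7** (Approximation)**.** *Let $\pi$ be a policy, $f$ a payoff and $\epsilon>0$, and let $W\in\mathcal L$ satisfy $\mathbb P_\pi[W]=1$. There is a one-bit policy $\sigma\ll\pi$ with*
$$\mathbb P_\sigma[W]=1\qquad\text{and}\qquad\mathbb E_\sigma f\ge\mathbb E_\pi f-\epsilon.$$
*Given finitely many such tuples $(\pi,f,\epsilon,W)$, the resulting policies can be chosen with pairwise disjoint windows.*

The proof alternates between two operations. The first makes a tail event asymptotically readable from the current state. Whenever a run that is unlikely to satisfy the event shares its state with histories that are likely to, it adopts one of those histories as its own past. The second operation removes history dependence on a long time interval, while keeping these readings stable. The bit verifies, for one target at a time, that the visits predicted by the readings take place.

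The second statement turns an exact requirement on an expectation into an almost-sure requirement, which Proposition 7 preserves without loss.

**Lemma 8** (Rigidity)**.** *Suppose that a payoff $f$ satisfies $\mathbb E_{\pi'}f\le\mathbb E_\pi f$ for all $\pi'\preceq\pi$. Then there is $W\in\mathcal L$ with $\mathbb P_\pi[W]=1$ such that every $\sigma\ll\pi$ with $\mathbb P_\sigma[W]=1$ has $\mathbb E_\sigma f=\mathbb E_\pi f$.*

This is why no feasibility margin is needed. Lemma 8 handles the directions in which $J(\pi)$ is extremal. In the remaining directions there is room to absorb the error of Proposition 7.

## 5 A Matching Lower Bound

Example 2 and Theorem 3 give two separate reasons for using memory. We show that their costs add up.

**Theorem 9.** *For every $k\ge0$ there is a countable MDP with a parity condition $E_0$ and co-Büchi conditions $E_1,\dots,E_k$ such that:*

1. *some policy gives all of $E_0,\dots,E_k$ positive probability;*
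2. *no clocked policy with at most $k+1$ memory states does so, even with randomised actions and memory updates.*

With thresholds taken from the policy in item 1, it follows that $k+2$ states are necessary even for $\epsilon$-approximate feasibility and optimality, once $\epsilon$ is small.

The construction (Section 10) arranges the MDP of Theorem 3 along a line. Each constraint is satisfied by sweeping through all states of the line with its own action. The $k$ sweeps occupy $k$ memory states at every late point of the line. A single remaining state would force the objective to be pursued by a Markov policy.

## 6 Extensions to ω-Regular Objectives and Constraints

Let $\ell:S\to2^{\mathcal{AP}}$ be a Borel labelling with $\mathcal{AP}$ finite. Let $L_0,\dots,L_k$ be ω-regular languages, recognised by deterministic Muller automata with state spaces $Q_0,\dots,Q_k$. Write $Q:=Q_0\times\dots\times Q_k$ and consider
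$$\max_\pi\ \mathbb P_\pi[\ell(\rho)\in L_0]\quad\text{s.t.}\quad\mathbb P_\pi[\ell(\rho)\in L_i]\ge p_i\quad(1\le i\le k).\tag{C-ω-Regular}$$

**Theorem 10.** *Mixtures of $k+1$ deterministic clocked policies with memory $Q\times\{0,1\}$ are sufficient for Problem (C-ω-Regular). So are clocked policies with $(k+2)|Q|$ memory states. If all the automata are deterministic Büchi automata, then $2|Q|$ states suffice. These statements remain true if some of the specifications are replaced by bounded discounted rewards.*

*Proof.* The product of $\mathcal M$ with the automata is a Borel MDP on $S\times Q$. As the automata are deterministic, its policies correspond to those of $\mathcal M$. Each acceptance condition is a Boolean combination of recurrence events of the product. Apply Theorem 6, or Theorem 4 in the Büchi case, and move the component $Q$ into the memory. □

Some dependence on the automata is unavoidable. In particular, $\mathcal L$ cannot be replaced by the σ-algebra of all tail events.

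**Example 11.** In each round, the environment displays one of $c$ symbols uniformly at random. It then moves to a fixed state, where the agent names a symbol. The prefix-independent specification "eventually the agent always names the displayed symbol" can be met surely. With fewer than $c$ memory states, each round succeeds with conditional probability at most $1-1/c$, so the specification has probability $0$.

## 7 Concluding Remarks

The structure of constrained ω-regular policies found in finite MDPs does not depend on end components. With a clock, it holds on all Borel MDPs and for all specifications in $\mathcal L$. In the worst case, each additional constraint costs exactly one memory state.

These results identify a sufficient policy class. They do not provide a learning algorithm, and the schedules depend on the MDP and its initial distribution. We leave open whether a continuous mixture of one-bit policies can reproduce the entire joint law of countably many recurrence events.

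## References

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Cyrus Derman and Ralph E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37, 1966.

Lester E. Dubins and Leonard J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

Kousha Etessami, Marta Kwiatkowska, Moshe Y. Vardi, and Mihalis Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4, 2008.

Eugene A. Feinberg. Nonrandomized Markov and semi-Markov strategies in dynamic programming. *Theory of Probability and Its Applications*, 27, 1982.

Eugene A. Feinberg and Uriel G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37, 2012.

Vojtěch Forejt, Marta Kwiatkowska, Gethin Norman, David Parker, and Hongyang Qu. Quantitative multi-objective verification for probabilistic systems. In *TACAS*, 2011.

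Hosein Hasanbeig, Daniel Kroening, and Alessandro Abate. Certified reinforcement learning with logic guidance. *Artificial Intelligence*, 322, 2023.

Theodore P. Hill. On the existence of good Markov strategies. *Transactions of the American Mathematical Society*, 247, 1979.

Olav Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

Stefan Kiefer, Richard Mayr, Mahsa Shirmohammadi, and Patrick Totzke. Büchi objectives in countable MDPs. In *ICALP*, 2019.

Stefan Kiefer, Richard Mayr, Mahsa Shirmohammadi, and Patrick Totzke. Strategy complexity of parity objectives in countable MDPs. In *CONCUR*, 2020.

James C. A. Main and Mickael Randour. Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. Preprint, 2025.

Richard Mayr and Eric Munday. Strategy complexity of limsup and liminf threshold objectives in countable MDPs, with applications to optimal expected payoffs. Preprint, 2022.

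Donald Ornstein. On the existence of stationary optimal strategies. *Proceedings of the American Mathematical Society*, 20, 1969.

Ameesh Shah, Cameron Voloshin, Chenxi Yang, Abhinav Verma, Swarat Chaudhuri, and Sanjit A. Seshia. LTL-constrained policy optimization with cycle experience replay. Preprint, 2024.

Ralph E. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 37, 1966.

Ilya Tkachev, Alexandru Mereacre, Joost-Pieter Katoen, and Alessandro Abate. Quantitative model-checking of controlled discrete-time Markov processes. *Information and Computation*, 253, 2017.

Cameron Voloshin, Abhinav Verma, and Yisong Yue. Eventual discounting temporal logic counterfactual experience replay. In *ICML*, 2023.

Dominik Wagner, Leon Witzman, and Luke Ong. Constrained reinforcement learning beyond rewards via ω-regular specifications. Manuscript, NTU Singapore.

Zetong Xuan and Yu Wang. Optimal constrained sc-LTL planning in MDPs via switching policies. arXiv:2608.05021, 2026.

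# Supplementary Materials

## 8 Supplementary Materials for Section 2

We assume that $\{(s,a)\mid a\in\mathrm{Act}(s)\}$ is Borel and contains the graph of a Borel map $a^*:S\to A$. A policy is a sequence of Borel kernels $\pi_t(\cdot\mid h_t)$ concentrated on $\mathrm{Act}(s_t)$, where $h_t=s_0a_0\cdots s_t$ is the history. We write $\mathbb P^h_\pi$ for the law of the run that begins with $h$ and continues under $\pi$. It is Borel in $h$, and is a version of the conditional law given that history.

A controller with private randomness and memory generates the same law of runs as a policy, namely the one given by the conditional laws of $a_t$ given $h_t$. We therefore treat such controllers, including mixtures, as policies. On null sets where a conditional law does not prescribe an enabled action, we use $a^*$.

We use regular conditional distributions, inner regularity of Borel probability measures on $\{0,1\}^{\mathbb N}$, and Lévy's martingale convergence theorem (Kallenberg, 2002). We also use the maximal inequality in the following form. A $[0,1]$-valued martingale $(M_t)$ with mean at least $1-\epsilon$ satisfies
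$$\mathbb P[\exists t.\ M_t\le1/2]\le2\epsilon.\tag{2}$$

**Lemma 12** (Derman & Strauch, 1966; Strauch, 1966)**.** *Fix a schedule, a policy $\pi$ and a time $T$. Let $\sigma_t$ be a version of the conditional law of $a_t$ given $x_t$ under $\pi$. The policy that follows $\pi$ before $T$ and uses $\sigma_t$ from $T$ on gives every $(x_t,a_t)$ the same law as $\pi$.*

*Proof.* The law of $x_t$ and the kernel $\sigma_t$ determine the law of $(x_t,a_t)$, which determines that of $x_{t+1}$. The claim follows by induction. □

## 9 Supplementary Materials for Section 4

### 9.1 Virtual Histories

Fix a policy $\pi$ and a schedule. For the empty schedule we identify $x_t$ with $s_t$. Let $\kappa_t(\cdot\mid x)$ be the conditional law of $h_t$ given $x_t=x$ under $\pi$.

A *resampling policy* for $\pi$ maintains a *virtual history* $\tilde h_t$, starting with $\tilde h_0=s_0$. At time $t$ it may replace $\tilde h_t$ by a sample from a distribution that is absolutely continuous with respect to $\kappa_t(\cdot\mid x_t)$. This choice may depend measurably on everything it has seen. It then draws $a_t\sim\pi_t(\cdot\mid\tilde h_t)$ and appends $a_ts_{t+1}$ to the virtual history.

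If there are finitely many replacements, the virtual histories eventually extend one another. They then define a *virtual run* $\tilde\rho$, which agrees with the true run from the last replacement on.

**Lemma 13.** *Under a resampling policy $\pi'$, the law of $(\tilde h_t,a_t)$ is absolutely continuous with respect to the law of $(h_t,a_t)$ under $\pi$, and $\tilde h_t$ almost surely ends in $x_t$. In particular, $\pi'\ll\pi$. If there are almost surely finitely many replacements, then the law of $\tilde\rho$ is absolutely continuous with respect to $\mathbb P_\pi$, and $\pi'\preceq\pi$.*

*Proof.* We use induction on $t$. Suppose the claims about $\tilde h_t$ hold before the possible replacement at time $t$. Then the law of $x_t$ is absolutely continuous with respect to its law under $\pi$. For almost every $x$, the measure $\kappa_t(\cdot\mid x)$ is concentrated on histories ending in $x$. If $N$ is a $\pi$-null set of histories, then also $\kappa_t(N\mid x)=0$ for almost every $x$. Hence the claims survive the replacement. They survive the extension of the history, which uses the same kernels as $\pi$.

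Now let $N$ be a $\mathbb P_\pi$-null set of runs. The probability that $\tilde\rho\in N$ and no replacement occurs after time $t$ is at most the expectation of $\mathbb P_\pi^{\tilde h_t}[N]$, which is $0$. Take the union over $t$. Finally, the true and virtual runs belong to the same tail events. □

### 9.2 Detecting a Tail Event from the Current State

A *detector* is a sequence $U=(U_t)$ of Borel subsets of $S$. Its *reading* at time $t$ is $\mathbf 1_{\{s_t\in U_t\}}$. It *detects* a tail event $E$ under $\pi$ if its readings converge to $\mathbf 1_E$ almost surely. This convergence is itself a tail event, so $U$ then detects $E$ under every $\pi'\preceq\pi$.

**Lemma 14** (Detection)**.** *Let $\pi$ be a policy, $E$ a tail event, $T\in\mathbb N$ and $0<\delta\le1/4$. Let $D_t\subseteq S\times A\times S$ be Borel, put*
$$C_t:=\{(s_u,a_u,s_{u+1})\notin D_u\text{ for all }u\ge t\},$$
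*and assume $\mathbb P_\pi[C_t]\to1$. There are a policy $\pi'\preceq\pi$, which follows $\pi$ before time $T$, and a detector $U$ such that:*

1. *$U$ detects $E$ under $\pi'$;*
2. *$\mathbb P_{\pi'}[C_T]\ge\mathbb P_\pi[C_T]-3\delta$;*
3. *$\mathbb P_{\pi'}[E']\ge\mathbb P_\pi[E']-3\delta$ for every event $E'\supseteq E$.*

*Proof.* Use the empty schedule, and define
$$e(h):=\mathbb P_\pi^h[E],\qquad H_t:=\{h_t\mid\mathbb P_\pi^{h_t}[E\cap C_t]>1-\delta\},\qquad U_t:=\{s\mid\kappa_t(H_t\mid s)>0\}.$$
Let $\pi'$ be the following resampling policy. At a time $t\ge T$, it makes a replacement exactly when $s_t\in U_t$ and $e(\tilde h_t)\le1/2$. The new virtual history is drawn from $\kappa_t(\cdot\mid s_t)$ conditioned on $H_t$.

Just after a replacement, $e(\tilde h_t)>1-\delta$. Until the next replacement, $e(\tilde h_t)$ evolves as a martingale. By (2), a further replacement has conditional probability at most $2\delta\le1/2$. So there are almost surely finitely many replacements, and $\pi'\preceq\pi$ by Lemma 13.

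*Item 1.* We first argue under $\mathbb P_\pi$. For fixed $u$ and $t\ge u$, Lévy's theorem gives
$$\mathbb P_\pi^{h_t}[E\cap C_t]\ \ge\ \mathbb P_\pi^{h_t}[E\cap C_u]\ \longrightarrow\ \mathbf 1_{E\cap C_u}.$$
Almost every run lies in some $C_u$. Thus, almost surely on $E$, we have $h_t\in H_t$ for all large $t$. Moreover, $\mathbb P_\pi[h_t\in H_t,\ s_t\notin U_t]=0$ by the definition of $U_t$. Since also $e(h_t)\to\mathbf 1_E$, the following hold almost surely:

- on $E$, we have $s_t\in U_t$ for all large $t$;
- outside $E$, we have $e(h_t)\le1/2$ for all large $t$.

By Lemma 13, the virtual run of $\pi'$ has the same two properties. In the second case, the absence of late replacements forces $s_t\notin U_t$ for all large $t$. The true and virtual runs eventually agree, so $U$ detects $E$ under $\pi'$.

*Items 2 and 3.* Couple the runs of $\pi$ and $\pi'$ so that they agree up to the state at which the first replacement occurs, and forever if there is none. Condition on the first replacement occurring at time $t$, and on its result. With probability at least $1-\delta-2\delta$, there is no second replacement and the virtual run lies in $E\cap C_t$. The true run of $\pi'$ then lies in $E\cap C_t$ as well.

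So, outside an event of probability $3\delta$, either the two runs are equal, or they agree up to some $s_t$ with $t\ge T$ and the run of $\pi'$ lies in $E\cap C_t$. In both cases, membership of $C_T$ or of $E'$ passes from the run of $\pi$ to the run of $\pi'$. □

### 9.3 Forgetting the History

Lemma 12 preserves the expected number of undesirable steps, but not the probability of avoiding all of them. The next lemma nearly preserves this probability. It also ensures that the runs which do take such a step recover afterwards, which is what makes almost-sure conclusions possible.

**Lemma 15** (Forgetting)**.** *Fix a schedule, a policy $\pi$ and a time $T$. For each $t\ge T$, let a Borel set of triples $(x_t,a_t,x_{t+1})$ be declared faults. Suppose that a fault occurs under $\pi$ with probability at most $\epsilon$, where $\epsilon\ge0$. Let $Y_t$ be events determined by $(s_u,a_u)_{u\ge t}$ with $\mathbb P_\pi[Y_t]\to1$, and let $\epsilon'>0$.*

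*For every sufficiently large $T'$ there is $\pi'\preceq\pi$ such that:*

1. *$\pi'$ follows $\pi$ before $T$, and uses kernels $\sigma_t(\cdot\mid x_t)$ for $T\le t<T'$;*
2. *under $\pi'$, a fault occurs in $[T,T')$ with probability at most $2\epsilon$;*
3. *the laws of $(x_t,a_t)$ for $t<T'$, and of $x_{T'}$, differ under $\pi$ and $\pi'$ by at most $2\epsilon$ on every Borel set;*
4. *$\mathbb P_{\pi'}[Y_{T'}]\ge1-\epsilon'$.*

*Proof.* All policies below follow $\pi$ before $T$. Let $X_t$ be the event that no fault occurs in $[T,t)$. Let $\mu_t$ be the law of $x_t$ under $\pi$, and put $\nu_t:=\mathbb P_\pi[X_t,\ x_t\in\cdot\,]$. The density of $\nu_t$ with respect to $\mu_t$ is $w_t(x):=\kappa_t(X_t\mid x)$.

*Step 1: imitating the fault-free runs.* Define $\tau_t(\cdot\mid x)$ as follows. Sample a history from $\kappa_t(\cdot\mid x)$, conditioned on $X_t$ if $w_t(x)>0$, and apply $\pi_t$ to it. Let $\tau$ use these kernels from $T$ on. Under $\pi$, the law of $a_t$ given $X_t$ and $x_t$ is $\tau_t(\cdot\mid x_t)$. By induction on $t$,
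$$\mathbb P_\tau[X_t,\ (x_t,a_t)\in\cdot\,]=\mathbb P_\pi[X_t,\ (x_t,a_t)\in\cdot\,].\tag{3}$$
In particular, $\tau$ avoids all faults with probability at least $1-\epsilon$.

Let $q_t(x)$ be the probability that $\tau$, started in $x$ at time $t$, avoids all faults. Put
$$R_t:=\{x\mid w_t(x)>0\text{ and }q_t(x)\ge1/2\}.$$
Under $\tau$, the process $\mathbf 1_{X_t}q_t(x_t)$ is a martingale with mean at least $1-\epsilon$. Also $\mathbb P_\tau[X_t,\ w_t(x_t)=0]=0$ by (3). Hence (2) gives
$$\mathbb P_\tau[\text{no fault occurs, and }x_t\in R_t\text{ for all }t\ge T]\ge1-2\epsilon.\tag{4}$$

*Step 2: recovering from faults.* We define a policy $\chi$ which, from time $T$ on, moves between *attempts* and *pauses*. Suppose that no attempt is in progress at time $t$.

- If $x_t\in R_t$, it ends any current pause and starts an attempt. An attempt uses the kernels of $\tau$ until a fault occurs.
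- Otherwise it starts or continues a pause. At the start of a pause it samples a virtual history from $\kappa_t(\cdot\mid x_t)$. During the pause it follows $\pi$ on that history.

This is a resampling policy, so Lemma 13 applies to its marginals. Each attempt lasts forever with conditional probability at least $1/2$. Hence, almost surely, some attempt or pause lasts forever.

We claim that for Borel functions $0\le\phi_t\le1$,
$$\int\phi_t\,d\mu_t\to0\quad\Longrightarrow\quad\mathbb E_\chi[\phi_t(x_t)]\to0.\tag{5}$$
Partition the runs according to the starting time $u$ and the type of their final phase. By dominated convergence over this countable partition, it suffices to treat each part separately.

For a pause, let $\psi$ be the density with respect to $\mu_u$ of the law of $x_u$, restricted to the event that a pause starts at $u$. For $t\ge u$, the contribution of this part is at most $\mathbb E_\pi[\psi(x_u)\phi_t(x_t)]$. This tends to $0$, since $\psi(x_u)$ is integrable and $\phi_t(x_t)\to0$ in $\mathbb P_\pi$-probability.

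For an attempt, the corresponding restricted law of $x_u$ is concentrated on $R_u$, where $w_u>0$. It therefore has a density $\psi$ with respect to $\nu_u$. The contribution is at most
$$\mathbb E_\tau\big[\mathbf 1_{X_u}\psi(x_u)\cdot\mathbf 1_{X_t}\phi_t(x_t)\big].$$
By (3), the first factor is integrable. The second lies in $[0,1]$ and has mean $\int\phi_t\,d\nu_t\to0$. This proves (5).

*Step 3: the policy $\pi'$.* Let $\sigma_t$ be the conditional law of $a_t$ given $x_t$ under $\chi$. Whenever $x_t\in R_t$, the policy $\chi$ uses $\tau_t$. So we may choose the version with $\sigma_t=\tau_t$ on $R_t$.

Let $\pi'$ use $\sigma_t$ on $[T,T')$. At time $T'$ it samples a virtual history from $\kappa_{T'}(\cdot\mid x_{T'})$, and follows $\pi$ on it forever. Item 1 holds by construction.

By Lemma 12, the laws of $(x_t,a_t)$ for $t<T'$, and of $x_{T'}$, are the same as under $\chi$. They are therefore absolutely continuous with respect to those under $\pi$. The virtual run started at $T'$ then has a density with respect to $\mathbb P_\pi$, and so $\pi'\preceq\pi$.

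For item 4, take $\phi_t(x):=\mathbb P_\pi[Y_t^c\mid x_t=x]$. Then $\mathbb P_{\pi'}[Y_{T'}^c]=\mathbb E_\chi[\phi_{T'}(x_{T'})]$, which tends to $0$ as $T'\to\infty$ by (5).

Finally, consider the histories $h_{T'}$ that are fault-free and stay in the sets $R_t$ from time $T$ on. The laws of $\pi'$ and $\tau$ coincide on these histories, which have mass at least $1-2\epsilon$ by (4). This gives item 2. By (3), the marginals of this common part are also bounded above by the corresponding marginals of $\pi$. This gives item 3. □

### 9.4 Proof of Proposition 7

Write $f$ as in (1). Every event of $\mathcal L$ belongs to the σ-algebra generated by countably many recurrence events. So there are targets $B^1,B^2,\dots$ such that, with
$$Z:=(Z_j)_{j\ge1},\qquad Z_j:=\mathbf 1_{\mathrm{Rec}(B^j)},$$
we have $W=\{Z\in\overline W\}$ and $g=\bar g(Z)$ for Borel $\overline W$ and $\bar g$. After scaling $f$ and adding a constant, we may assume $0\le\bar g\le1$. Let $N_j:=\{z\mid z_j=1\}$, which is closed. Fix $0<\theta\le1/2$ and put $\epsilon_n:=\theta2^{-n}$.

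**Lists.** A *list* $\Lambda$ is a finite family of pairs $(K,U)$, where $K\subseteq\{0,1\}^{\mathbb N}$ is closed and $U$ is a detector. It is *valid* for a policy if each $U$ detects $\{Z\in K\}$. The step at time $t$ is *$\Lambda$-bad* if at least one of the following holds.

- (B1) Some detector of $\Lambda$ has different readings at times $t$ and $t+1$.
- (B2) For some pair $(N_j,U)\in\Lambda$, the detector $U$ reads $0$ at time $t$, but $(s_t,a_t)\in B^j_t$.
- (B3) There is no $z$ such that, for all $(K,U)\in\Lambda$, the reading of $U$ at time $t$ equals $\mathbf 1_K(z)$.

These are Borel conditions on $(s_t,a_t,s_{t+1})$. Let $C_t(\Lambda)$ be the event that no step from time $t$ on is $\Lambda$-bad.

If $\Lambda$ is valid for a policy, then almost surely only finitely many steps are bad. So the probability of $C_t(\Lambda)$ tends to $1$, as Lemma 14 requires. Moreover, almost surely on $C_t(\Lambda)$, all readings from time $t$ on are correct, because they are constant and converge to the correct values.

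We construct policies $\pi_n$, increasing times $T_n$ and increasing lists $\Lambda_n$, for $n\ge1$, with the following invariant.

> **(I)** We have $\pi_n\preceq\pi$. Before $T_n$, the policy $\pi_n$ acts as a one-bit policy. The list $\Lambda_n$ is valid for $\pi_n$ and contains a detector for each $N_j$ with $j<n$. Finally, $\mathbb P_{\pi_n}[C_{T_n}(\Lambda_n)]\ge1-\epsilon_n$.

**Initialisation.** Choose $T_0$ with $\sum_{t\ge T_0}\|r_t\|_\infty\le\theta$, and an integer $m\ge1/\theta$. By inner regularity there are closed sets $F_1\subseteq\dots\subseteq F_m$ with $F_i\subseteq\{\bar g\ge(m+1-i)/m\}$, such that $F_i$ misses at most $\theta$ of the probability of that level set under the law of $Z$. Then
$$\frac1m\sum_i\mathbf 1_{F_i}\le\bar g,\qquad\frac1m\sum_i\mathbb P_\pi[Z\in F_i]\ge\mathbb E_\pi g-2\theta.\tag{6}$$

Start from $\pi$ and the empty list. Apply Lemma 14 successively to the events $\{Z\in F_1\},\dots,\{Z\in F_m\}$, adding each new detector to the list. In each application, use $\delta:=\theta/(5m)$, the bad steps of the current list $\Lambda$, and a time $T\ge T_0$ at which $C_T(\Lambda)$ has probability at least $1-\delta$ under the current policy.

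One application lowers each probability $\mathbb P[Z\in F_i]$ by at most $5\delta$. For the set being added and for later sets, this follows from item 3 of Lemma 14. For an earlier set, note that the law of its reading at time $T$ is unchanged. That reading is wrong with probability at most $\delta$ before the application, and at most $4\delta$ after it.

Call the resulting policy $\pi_0$ and the resulting list $\Lambda_1$. Apply Lemma 15 to $\pi_0$ with the empty schedule, $T=0$, no faults, $\epsilon=0$, $Y_t=C_t(\Lambda_1)$ and $\epsilon'=\epsilon_1$. Take $T_1:=T'\ge T_0$ so large that each reading at $T_1$ is correct with $\mathbb P_{\pi_0}$-probability at least $1-\theta$.

The resulting policy $\pi_1$ satisfies (I). For $t<T_0$ it gives $(s_t,a_t)$ the same law as $\pi$. In addition,
$$\mathbb P_{\pi_1}[\text{the detector of }F_i\text{ reads }1\text{ at }T_1]\ge\mathbb P_\pi[Z\in F_i]-2\theta.\tag{7}$$

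**Round $n$.** Given $(\pi_n,T_n,\Lambda_n)$, we perform three steps.

*(a) Two new detectors.* Apply Lemma 14 to $\{Z\in N_n\}$, with time $T_n$, the bad steps of $\Lambda_n$, and $\delta=\epsilon_n/3$. The new policy is $\preceq\pi$, so it satisfies $W$ almost surely. Choose a closed set $K_n\subseteq\overline W$ that contains $Z$ with probability at least $1-\epsilon_n$ under this policy. Apply Lemma 14 again, with the same parameters, to $\{Z\in K_n\}$.

Let $\pi_n'$ be the result, and let $\Lambda_{n+1}$ be $\Lambda_n$ together with the two new pairs. This list is valid for $\pi'_n$, and
$$\mathbb P_{\pi_n'}[C_{T_n}(\Lambda_n)]\ge1-3\epsilon_n,\qquad\mathbb P_{\pi_n'}[Z\in K_n]\ge1-2\epsilon_n.$$

*(b) A new window.* Fix in advance indices $j(n)<n$, for $n\ge2$, that take every positive integer value infinitely often. Round $1$ has no window. For $n\ge2$, put $j=j(n)$ and choose a window $I_n\subseteq[T_n,\infty)$ with target $B^j$. Its starting time may be arbitrarily late. Make it so long that
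$$\mathbb P_{\pi_n'}[Z_j=1\text{ and }B^j\text{ is not visited during }I_n]\le\epsilon_n.$$

Declare every $\Lambda_n$-bad step from $T_n$ on to be a fault. Also declare a fault at the last time $t$ of $I_n$ if the detector of $N_j$ reads $1$ although $b_t=0$ and $(s_t,a_t)\notin B^j_t$. Readings are almost surely correct on $C_{T_n}(\Lambda_n)$. Hence a fault occurs under $\pi_n'$ with probability at most $4\epsilon_n$.

*(c) Forgetting.* Apply Lemma 15 to $\pi'_n$ with the windows chosen so far, $T=T_n$, these faults, $Y_t=C_t(\Lambda_{n+1})$ and $\epsilon'=\epsilon_{n+1}$. Take $T_{n+1}:=T'$ later than $T_n$ and than the end of $I_n$. Take it also so large that the detector of $K_n$ reads $1$ at $T_{n+1}$ with $\mathbb P_{\pi_n'}$-probability at least $1-3\epsilon_n$.

The resulting policy $\pi_{n+1}$ satisfies (I) and follows $\pi_n$ before $T_n$. By items 2 and 3 of Lemma 15,
$$\mathbb P_{\pi_{n+1}}[\text{a fault occurs in }[T_n,T_{n+1})]\le8\epsilon_n,\tag{8}$$
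$$\mathbb P_{\pi_{n+1}}[\text{the detector of }K_n\text{ reads }1\text{ at }T_{n+1}]\ge1-11\epsilon_n.\tag{9}$$

**The limit policy.** Neither the kernels used before $T_n$ nor the bits up to $T_n$ are changed by round $n$ or later rounds. So the construction defines a one-bit policy $\sigma$ that gives $h_{T_n}$ the same law as $\pi_n$, for every $n$. In particular $\sigma\ll\pi$, and (7), (8) and (9) hold for $\sigma$. From now on, a fault at a time in $[T_n,T_{n+1})$ means a fault as defined in round $n$.

Consider any run with no fault from time $T_n$ on. By (B1), for every $n'\ge n$ each detector of $\Lambda_{n'}$ has a constant reading from $T_{n'}$ on.

The final reading for $N_j$ equals $Z_j$. If it is $0$, then (B2) excludes late visits to $B^j$. If it is $1$, then $B^j$ is visited in every sufficiently late window assigned to $j$, and there are infinitely many of these.

Now let $(K,U)\in\Lambda_n$, and suppose that $U$ reads $1$ at $T_n$. For each $n'\ge n$, condition (B3) fails at time $T_{n'}$. This provides a point of $K$ that agrees with $Z$ in all coordinates $j<n'$. As $K$ is closed, $Z\in K$.

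By (8), a fault occurs from $T_n$ on with probability at most $16\epsilon_n$. Therefore
$$\mathbb P_\sigma[Z\in K]\ge\mathbb P_\sigma[U\text{ reads }1\text{ at }T_n]-16\epsilon_n\qquad\text{for all }(K,U)\in\Lambda_n.\tag{10}$$

Apply (10) to the set $K_n$ in the list $\Lambda_{n+1}$. With (9), this gives $\mathbb P_\sigma[W]\ge1-19\epsilon_n$ for every $n$. Hence $\mathbb P_\sigma[W]=1$.

Next apply (10) to the sets $F_i$ in the list $\Lambda_1$. With (7), this gives $\mathbb P_\sigma[Z\in F_i]\ge\mathbb P_\pi[Z\in F_i]-10\theta$. By (6), $\mathbb E_\sigma g\ge\mathbb E_\pi g-12\theta$. The expected rewards before $T_0$ are unchanged, and the remaining ones differ by at most $2\theta$ in total. So $\mathbb E_\sigma f\ge\mathbb E_\pi f-14\theta$, and it suffices to take $\theta$ small.

Finally, suppose that finitely many tuples are given. Run their constructions in turn, one round at a time. In step (b), start each new window after all windows chosen so far by any of the constructions. The windows are then pairwise disjoint. □

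### 9.5 Proof of Lemma 8

Write $f$ as in (1) and put $f^{(t)}:=\sum_{u\ge t}r_u(s_u,a_u)+g$. This function is determined by the run from time $t$ on. Let $G_t(h_t,a_t)$ be its expectation when $\pi$ continues from $(h_t,a_t)$.

We claim that $G_t$ is $\mathbb P_\pi$-almost surely a function of $s_t$. Suppose not. Then there are a rational $q$ and a Borel set $V$ with $\mathbb P_\pi[s_t\in V]>0$ such that, for $s\in V$, both $\{G_t<q\}$ and $\{G_t>q\}$ have positive conditional probability given $s_t=s$.

Let $\pi'$ follow $\pi$, with one change. At time $t$ it first draws its action privately. If $s_t\in V$ and $G_t<q$, it replaces $(h_t,a_t)$ by a sample from the conditional law of this pair given $s_t$ and $G_t>q$. It plays the sampled action and continues under $\pi$ from the sampled history.

The proof of Lemma 13 applies unchanged to this single replacement, so $\pi'\preceq\pi$. The rewards before time $t$ are unaffected, and the expectation of $f^{(t)}$ strictly increases. This contradicts the hypothesis and proves the claim.

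So $G_t=v_t(s_t)$ almost surely, for uniformly bounded Borel functions $v_t$. The tower property gives
$$v_t(s_t)=r_t(s_t,a_t)+\int v_{t+1}(s')\,P(ds'\mid s_t,a_t)\qquad\mathbb P_\pi\text{-almost surely}.\tag{11}$$
By Lévy's theorem, $\sum_{u<t}r_u(s_u,a_u)+v_t(s_t)\to f$ almost surely. Hence the event
$$W:=\{\rho\mid v_t(s_t)\to g(\rho)\}$$
has $\mathbb P_\pi$-probability $1$. It belongs to $\mathcal L$, since $g$ and the lim sup and lim inf of $v_t(s_t)$ are $\mathcal L$-measurable.

If $\sigma\ll\pi$, then (11) also holds $\mathbb P_\sigma$-almost surely. Thus, for every $t$,
$$\mathbb E_\sigma\Big[\sum_{u<t}r_u(s_u,a_u)+v_t(s_t)\Big]=\int v_0\,d\mu=\mathbb E_\pi f.$$
If also $\mathbb P_\sigma[W]=1$, bounded convergence gives $\mathbb E_\sigma f=\mathbb E_\pi f$. □

### 9.6 Proof of Theorems 5 and 6

*Proof of Theorem 5.* Put $y:=J(\pi)$. For $W\in\mathcal L$ with $\mathbb P_\pi[W]=1$, define
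$$\Pi_W:=\{\sigma\mid\sigma\ll\pi\text{ and }\mathbb P_\sigma[W]=1\}.$$
This class is closed under mixtures and contains every $\pi'\preceq\pi$. So $J(\Pi_W)$ is a convex set containing $y$. Fix $W$ for which its dimension is least, and write its affine hull as $y+V$ with $V$ a linear subspace.

*The point $y$ lies in the relative interior of $J(\Pi_W)$.* Otherwise there is a nonzero $\lambda\in V$ with $\lambda\cdot J(\sigma)\le\lambda\cdot y$ for all $\sigma\in\Pi_W$. Lemma 8, applied to the payoff $\sum_i\lambda_if_i$, gives an event $W'$ such that $J(\Pi_{W\cap W'})$ lies in the hyperplane through $y$ orthogonal to $\lambda$. This set also lies in $y+V$. Its dimension is therefore smaller, contradicting the choice of $W$.

*Derandomisation.* Let $\sigma\in\Pi_W$ be a one-bit policy. Realise its kernels as $a_t=\alpha_t(x_t,\xi_t)$, with Borel maps $\alpha_t$ taking enabled values and independent uniform seeds $\xi_t\in[0,1]$. Fixing $\xi=(\xi_t)$ gives a deterministic one-bit policy $\sigma^\xi$ with the same schedule, and $\mathbb P_\sigma=\int\mathbb P_{\sigma^\xi}\,d\xi$ (cf. Feinberg, 1982).

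Conditioning $\xi$ on any set of positive measure gives a policy whose law is absolutely continuous with respect to $\mathbb P_\sigma$. That policy lies in $\Pi_W$. Hence the average of $J(\sigma^\xi)$ over every such set lies in $y+V$. It follows that $J(\sigma^\xi)\in y+V$ for almost every $\xi$. So, for any given $\lambda$, we can choose $\xi$ with
$$J(\sigma^\xi)\in y+V\qquad\text{and}\qquad\lambda\cdot J(\sigma^\xi)\ge\lambda\cdot J(\sigma).\tag{12}$$

*Surrounding $y$.* If $V=\{0\}$, then Proposition 7 and (12) give a single deterministic one-bit policy with payoff vector $y$.

Otherwise, choose $\beta>0$ such that $J(\Pi_W)$ contains the closed ball of radius $\beta$ around $y$ in $y+V$. Let $R$ bound $\|J(\sigma)-y\|$ over all policies. Take unit vectors $\lambda_1,\dots,\lambda_N\in V$ such that every unit vector of $V$ is within $\beta/(4R)$ of one of them. Choose $\pi^l\in\Pi_W$ with $J(\pi^l)=y+\beta\lambda_l$.

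Apply Proposition 7 to each $\pi^l$, with the event $W$, the payoff $\lambda_l\cdot(f_1,\dots,f_d)$ and $\epsilon=\beta/2$, using disjoint windows. The resulting policies lie in $\Pi_W$. By (12), we obtain deterministic one-bit policies $\sigma^l$ with pairwise disjoint windows such that
$$J(\sigma^l)\in y+V\qquad\text{and}\qquad\lambda_l\cdot(J(\sigma^l)-y)\ge\beta/2.$$
For every unit vector $\lambda\in V$, some $l$ now satisfies $\lambda\cdot(J(\sigma^l)-y)\ge\beta/4$. So no hyperplane in $y+V$ separates $y$ from the points $J(\sigma^l)$, and $y$ lies in their convex hull. Carathéodory's theorem reduces their number to $d+1$. □

*Proof of Theorem 6.* Given $\pi$, apply Theorem 5 to $f_0,\dots,f_k$. Let $\Delta\subseteq\mathbb R^{k+1}$ be the convex hull of the resulting payoff vectors. Starting at $J(\pi)$, increase the objective coordinate as far as possible within $\Delta$.

The endpoint is not an interior point of $\Delta$ in $\mathbb R^{k+1}$. It therefore lies in a face of dimension at most $k$, possibly $\Delta$ itself. By Carathéodory's theorem it is attained by a mixture of at most $k+1$ of the policies, and this mixture dominates $\pi$.

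To implement the mixture, use memory $\{0,\dots,k\}\cup\{*\}$. State $l$ means that component $l$ is being followed and its bit is $0$. State $*$ means that the bit is $1$. In the latter case, the current time lies in a window of the component being followed. Since the windows are disjoint, the clock identifies that component. So the action and the next memory state are determined by the time, the current state and the memory state. □

## 10 Supplementary Materials for Section 5

### 10.1 Construction

Let $\mathcal N$ and $F$ be as in Theorem 3. Let $\pi^*$ visit $F$ infinitely often with probability $2c>0$. For each $n$, choose a finite set $S_n$ of states that have positive probability at time $n$ under $\pi^*$, such that $\mathbb P_{\pi^*}[s_n\notin S_n]\le c\,2^{-n-1}$.

Enumerate the pairs $(s,n)$ with $s\in S_n$ as $y_0,y_1,\dots$, in nondecreasing order of $n$. The new MDP has the states $y_t$, with $y_0$ initial, together with waiting states and a sink. Two kinds of action are enabled at $y_t=(s,n)$.

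- An *ordinary* action is an action $a$ of $\mathcal N$ enabled at $s$. It draws a successor $s'$ as in $\mathcal N$. If $s'\notin S_{n+1}$, the run enters the sink. Otherwise $(s',n+1)=y_u$ for some $u>t$, and the run reaches $y_u$ through a deterministic chain of $u-t-1$ waiting states.
- Each of the actions $\mathrm{skip}_1,\dots,\mathrm{skip}_k$ leads to $y_{t+1}$.

Waiting states and the sink have a single action, which is not a skip. Note that $y_t$ can be occupied only at time $t$.

For $i\ge1$, let $E_i$ be the event that eventually only $\mathrm{skip}_i$ is played. Let $E_0$ be the event that finitely many skips are played and that states $(s,n)$ with $s\in F$ are visited infinitely often. Then $E_1,\dots,E_k$ are co-Büchi conditions and $E_0$ is a parity condition with three priorities, all on state-action pairs. These $k+1$ events are pairwise disjoint.

### 10.2 Proof of Theorem 9

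Always playing $\mathrm{skip}_i$ ensures $E_i$. Simulating $\pi^*$ gives $E_0$ probability at least $c$. The uniform mixture of these policies proves item 1.

For item 2, suppose that a clocked policy with at most $k+1$ memory states gives every $E_i$ positive probability. Let $e_i(t,m)$ be the probability of $E_i$ when this policy is started at time $t$ in state $y_t$ with memory $m$. By disjointness, $\sum_ie_i(t,m)\le1$.

The pairs $(s_t,m_t)$ of state and memory form a Markov process, and $E_i$ is a tail event. By Lévy's theorem, almost surely on $E_i$ we have $e_i(t,m_t)\to1$ along the times at which $s_t=y_t$.

For $i\ge1$, a run in $E_i$ occupies $y_t$ at all large times. Hence there is $t_0$ such that, for every $t\ge t_0$ and every $i\ge1$, some memory state $m$ has $e_i(t,m)>1/2$. These $k$ memory states are distinct, and none of them has $e_0(t,m)>1/2$. So at most one memory state has $e_0(t,m)>1/2$. Call it $m(t)$, choosing $m(t)$ arbitrarily if there is none.

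Almost every run in $E_0$ eventually has memory $m(t)$ whenever it visits $y_t$. Consequently there is $T\ge t_0$ such that, starting at time $T$ from $y_T$ with memory $m(T)$, the following event has positive probability:

> No skip is played, the memory is $m(t)$ at every visited $y_t$, and states $(s,n)$ with $s\in F$ are visited infinitely often.

Define a Markov policy $\tau$ for $\mathcal N$ as follows. Suppose $(s,n)=y_t$ with $t\ge T$. In state $s$ at time $n$, let $\tau$ play each ordinary action with at least the probability that the clocked policy gives it at $(t,y_t,m(t))$. The remaining probability, and all other decisions, are arbitrary.

Write $y_T=(\bar s,\bar n)$, and consider a finite path of $\mathcal N$ that starts in $\bar s$ at time $\bar n$. The probability that the clocked policy traces this path without skips, and with memory $m(t)$ at each visited $y_t$, is at most the probability of the path under $\tau$. This inequality on cylinders extends to all Borel sets of runs. So $\tau$, started in $\bar s$ at time $\bar n$, visits $F$ infinitely often with positive probability.

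Since $\bar s\in S_{\bar n}$, some path of positive probability reaches $\bar s$ from the initial state in exactly $\bar n$ steps. Redefine $\tau$ at times before $\bar n$ so that it plays the actions of this path. The result is a Markov policy for $\mathcal N$ that visits $F$ infinitely often with positive probability, contradicting Theorem 3. □
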